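\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\FF}{\mathrm{FF}_{\infty}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title{A sharp condition for spike train regularization by decaying adaptation currents in leaky integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptation is expected to make spike counts less variable than those of a renewal process with the same interval distribution. We study this expectation, without any small parameter, for a leaky integrate-and-fire neuron driven by white noise in which each spike triggers a nonincreasing inhibitory current with an exponential cutoff. Let $\kappa$ be the jump of this current divided by the difference in leak current between threshold and reset. For $\kappa\le1$, we prove that the asymptotic Fano factor is smaller than the squared coefficient of variation, for every constant input, every noise intensity and any number of adaptation time scales. The condition is sharp within this class of currents. For every $\kappa>1$, suitably tuned two-step currents make the Fano factor exponentially large in the inverse noise intensity, while the coefficient of variation stays bounded.
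\end{abstract}

\maketitle

\section{Introduction}

In many neurons, each spike triggers inhibitory currents that outlast the next interspike interval (ISI). These currents cause spike-frequency adaptation \cite{benda2003}, and in cortical cells they act on many time scales at once \cite{pozzorini2013}. They also correlate the ISIs \cite{liu2001,avila2011}, which matters for a rate code. The Fano factor of the spike count in a long window is related to the coefficient of variation $\CV$ and to the serial correlation coefficients $\rho_k$ of the ISIs by \cite{cox}
\begin{equation}\label{cox}
\FF=\CV^2\Big(1+2\sum_{k\ge1}\rho_k\Big).
\end{equation}
Shuffling the ISIs gives a renewal train with Fano factor $\CV^2$. Adaptation is therefore said to \emph{regularize} the spike train when $\FF<\CV^2$. This is a property of all lags together. It does not follow from the sign of $\rho_1$, since adaptation can produce positive correlations at higher lags \cite{schwalger2013}.

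For the leaky integrate-and-fire (LIF) neuron, the analytical evidence for regularization comes from two expansions. Urdapilleta obtained all the $\rho_k$ to first order in the adaptation strength from a hidden Markov model \cite{urdapilleta2011}. He found a reduced count variance for the perfect integrator and expected similar reductions in other models. He later applied the expansion to the noise-driven LIF neuron, where simulations showed regularization well outside its range of validity \cite{urdapilleta2016}. Schwalger and Lindner allowed any adaptation strength, but took weak noise around a tonic limit cycle, and found $\sum_k\rho_k<0$ for neurons with a positive phase-response curve \cite{schwalger2013} (see also \cite{ramlow2021}). Both theories assume a single exponential current. Reference~\cite{schwalger2013} names fluctuation-driven firing and multiple time scales as open cases. Hazard models \cite{farkhooi2011} and iterated Fokker--Planck equations \cite{braun2017} go beyond these limits, but are evaluated numerically. We know of no general result on the sign of the sum in Eq.~(\ref{cox}).

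In this work, we show that the question is governed by one number, the ratio $\kappa$ between the jump of the adaptation current and the difference in leak current between threshold and reset. We assume white noise and a nonincreasing current with an exponential cutoff. For $\kappa\le1$, regularization holds for every input, noise intensity and total adaptation strength (Theorem~\ref{thm1}). For every $\kappa>1$, there are two-step currents for which $\FF/\CV^2$ is arbitrarily large (Theorem~\ref{thm2}). These neurons are also far more variable than a nonadapting neuron with the same firing rate. The first result follows from an ordering of spike times and a correlation inequality. The second comes from the coexistence of two firing patterns with different rates.

\section{Theoretical framework}

\subsection{Basic model}

Below the threshold $V_{\rm thr}$, the membrane potential obeys
\begin{equation}\label{model}
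dV=\Big[\mu-\frac{V}{\tau_{\rm m}}-\sum_{t_i\le t}K(t-t_i)\Big]dt+\sqrt{2D}\,dW,
\end{equation}
where $\mu\in\mathbb R$, $D>0$, and $W$ is a Wiener process. When $V$ reaches $V_{\rm thr}$, a spike time $t_i$ is recorded and $V$ is reset to $V_{\rm r}$. The \emph{kernel} $K$ is the current evoked by one spike. Throughout, it is nonnegative, nonincreasing and right-continuous, with $0<K(0)<\infty$. We define
\begin{equation}
\kappa=\frac{\tau_{\rm m}K(0)}{V_{\rm thr}-V_{\rm r}}.
\end{equation}
From now on we use units in which $\tau_{\rm m}=1$, $V_{\rm r}=0$ and $V_{\rm thr}=1$, so that $\kappa=K(0)$.

For statements about stationary firing, we assume that $K$ has an \emph{exponential cutoff}: for some $C_0,\gamma>0$,
\begin{equation}\label{cutoff}
K(t+s)\le C_0e^{-\gamma s}K(t),\qquad s,t\ge0.
\end{equation}
This holds for the kernel $(\alpha/\tau_{\rm a})e^{-t/\tau_{\rm a}}$ of Ref.~\cite{urdapilleta2011} and for finite sums of such kernels. It also holds for every kernel of bounded support, such as a truncated power law. No bound is placed on the total strength $\int_0^\infty K$.

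We start at $t_0=0$ with $V=0$ and write $\tau_n=t_n-t_{n-1}$. The spikes up to and including $t_n$ contribute a current $h_n(t)$ at time $t_n+t$. This function is the state of a hidden Markov model, with update rule
\begin{equation}\label{update}
h_n(t)=h_{n-1}(\tau_n+t)+K(t).
\end{equation}
The initial state $h_0=h$ may be any bounded, nonnegative, nonincreasing function, and $h=0$ describes an unadapted neuron. A subscript $h$ on an average or a variance indicates the initial state.

The first ISI is the time at which the free potential
\begin{equation}\label{free}
U_h(t)=\int_0^te^{-(t-s)}[\mu-h(s)]\,ds+X(t),\qquad X(t)=\sqrt{2D}\int_0^te^{-(t-s)}dW(s),
\end{equation}
first reaches $1$. We denote its mean and variance by $m(h)$ and $v(h)$. Since $h_n\le h(0)+n\kappa$, each ISI is bounded above by an Ornstein--Uhlenbeck passage time and has moments of all orders. Given the past, each ISI is also stochastically larger than the passage time $\tau^\circ$ of $U_0$. Hence the number $N_T$ of spikes in $(0,T]$ is dominated by a renewal count, and $\|N_T\|_p\le C_p(1+T)$. Here $\|\cdot\|_p$ is the $L^p$ norm, and $C$, $C_p$ are constants that may change from line to line.

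\subsection{Statistics of the adaptation state}

A \emph{stationary train} is a stationary sequence $(\tau_n)_{n\in\mathbb Z}$ for which $h_n=\sum_{i\le n}K(t_n-t_i+\cdot)$ is finite and, given the past, $\tau_{n+1}$ is distributed as the first ISI from the state $h_n$.

\begin{lemma}\label{lem1}
Assume Eq.~(\ref{cutoff}). There is a stationary train, unique in law. For this train, and for the train started from $h=0$, there are integers $J_n\ge1$ with $h_n\le J_nK$, and all moments of $J_n$ and $\tau_n$ are bounded uniformly in $n$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{cutoff}), we may take $J_n=1+\lfloor C_0\sum_{i\le n}e^{-\gamma(t_n-t_i)}\rfloor$. Comparison with $\tau^\circ$ gives $\av{e^{-p\gamma(t_n-t_{n-j})}}\le\av{e^{-p\gamma\tau^\circ}}^j$, and Minkowski's inequality then bounds $\|J_n\|_p$. If $h\le JK\le JC_0\kappa e^{-\gamma t}$, then $U_h\ge U_0-1$ after the time $C\log(2J)$. The neuron fires no later than the first subsequent time at which $U_0\ge2$. Thus $\av{\tau_1^p}_h\le C_p\log^p(2J)$, which proves the moment bounds.

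The spike train is a fixed function of the path $\sqrt{2D}\,W(t)-\int_0^th$. By the Cameron--Martin theorem, two states with $h-h'\in L^2(0,\infty)$ give mutually absolutely continuous laws for the whole future train. Their total variation distance is at most $C\|h-h'\|_{L^2}$.

For existence, start from $h=0$ and average over $1\le n\le N$ the laws of the ISI sequence seen from the $n$th spike, with missing entries set to $1$. These averages are tight, and every limit point is shift invariant. Keeping only the last $r$ spikes in $h_n$ causes an error whose mean $L^2$ norm is exponentially small in $r$, uniformly in $n$ and also in the limit. The truncated state is an $L^2$-continuous function of finitely many ISIs. By the total variation bound, the rule giving the law of $\tau_{n+1}$ from $h_n$ passes to the limit.

For uniqueness, recall that a shift-invariant event is, up to null sets, measurable with respect to the past and also with respect to the future. If its probability were strictly between $0$ and $1$, conditioning on it and on its complement would give two stationary trains with mutually singular futures. This contradicts absolute continuity, so every stationary train is ergodic. A mixture of two different ones would not be ergodic.
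\end{proof}

Averages without a subscript now refer to the stationary train. We open the counting window at a spike and set
\begin{equation}
\FF=\lim_{T\to\infty}\frac{\Var N_T}{\av{N_T}},\qquad
\CV^2=\frac{\Var\tau}{\av\tau^2},\qquad
R^2=\frac{\Var m(h_0)}{\Var\tau}.
\end{equation}
Thus $R^2$ is the fraction of the ISI variance that can be predicted from earlier spikes. Since $\Cov(\tau_{1-k},\tau_1)=\Cov(\tau_{1-k},m(h_0))$, we have $R^2\ge\rho_k^2$ for every $k\ge1$. We read the series in Eq.~(\ref{cox}) in the Ces\`aro sense, so that its right-hand side is $\lim_n\Var(t_n)/(n\av\tau^2)$.

\section{Results}

\subsection{Ordering of spike times}

By linearity, Eq.~(\ref{model}) has the spike-response form \cite{gerstner}
\begin{equation}
V(t)=U_h(t)-\sum_{0<t_i\le t}\eta(t-t_i),\qquad
\eta(t)=e^{-t}+\int_0^te^{-s}K(t-s)\,ds.
\end{equation}
The afterpotential $\eta$ combines the reset and the adaptation current. If $K$ is extended by the value $1$ on the negative axis, then $\eta(t)=\int_0^\infty e^{-s}K(t-s)\,ds$. For $\kappa\le1$ the extended kernel is nonincreasing, and hence so is $\eta$. This is the only use of the condition $\kappa\le1$.

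Order preservation is a classical tool for driven LIF neurons without adaptation \cite{keener1981,brette2004,jaeger2009}. We need the following version.

\begin{lemma}\label{lem2}
Let $\kappa\le1$. Let $U$ and $U'$ be continuous free potentials starting at $0$, with spike times $t_n$ and $t_n'$. If $U\ge U'-J\eta$ for an integer $J\ge0$, then $t_n\le t'_{n+J}$ for all $n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Suppose the claim holds up to $n$, and let $s=t'_{n+J+1}$, which we may assume finite. Then $s>t_n$. Since $\eta$ is nonincreasing,
\[
U(s)-\sum_{i=1}^n\eta(s-t_i)\ge U'(s)-\sum_{i=1}^{J}\eta(s-t_i')-\sum_{i=1}^{n}\eta(s-t'_{i+J})=1.
\]
Therefore $t_{n+1}\le s$.
\end{proof}

The case $J=0$ has two consequences. First, the mean spike time
\[
G_n(h)=\av{t_n}_h
\]
is nondecreasing in $h$. Second, order the noise paths by declaring $W\succeq W'$ when $W-W'$ is nondecreasing. Integration by parts defines $X$ for every continuous path, and $W\succeq W'$ implies $X\ge X'$. Hence every $t_n$ is a nonincreasing functional of the noise.

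We combine this with the Harris--FKG inequality for Brownian motion \cite{harris1960,barbato2005}: if $Y$ is nonincreasing and $Y'$ is nondecreasing for this order, and both are square integrable, then
\begin{equation}\label{fkg}
\Cov(Y,Y')\le0.
\end{equation}
Indeed, their conditional means given the increments of $W$ on a finite grid are monotone functions of independent variables. Harris's inequality applies to these, and martingale convergence gives Eq.~(\ref{fkg}).

\subsection{Spike-count variance reduction}

\begin{theorem}\label{thm1}
Let $\kappa\le1$, $\mu\in\mathbb R$ and $D>0$.

(a) For every nonincreasing kernel, every initial state $h$ and every $n$,
\begin{equation}\label{finite}
\Var_h(t_n)\le\sum_{j=1}^n\av{v(h_{j-1})}_h\le\sum_{j=1}^n\Var_h(\tau_j).
\end{equation}

(b) If the kernel has an exponential cutoff, then for the stationary train $\FF$ exists, Eq.~(\ref{cox}) holds, $R^2>0$, and
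\begin{equation}\label{main}
\FF\le(1-R^2)\,\CV^2<\CV^2.
\end{equation}
Equivalently, $\sum_{k\ge1}\rho_k\le-R^2/2<0$.
\end{theorem}

\begin{proof}
(a) Let $\Gamma=G_{n-1}(h_1)$, a bounded random variable. By the strong Markov property, $\tau_1+\Gamma$ is the conditional mean of $t_n$ given the noise up to the first spike. By Eq.~(\ref{update}), $h_1$ is nonincreasing in $\tau_1$, and hence so is $\Gamma$. Thus $\Gamma$ is a nondecreasing functional of the noise, while $t_n$ is nonincreasing. Equation~(\ref{fkg}) gives
\[
\Cov_h(\tau_1+\Gamma,\Gamma)=\Cov_h(t_n,\Gamma)\le0.
\]
Writing $\tau_1=(\tau_1+\Gamma)-\Gamma$, we obtain
\[
v(h)\ge\Var_h(\tau_1+\Gamma)+\Var_h(\Gamma).
\]
The law of total variance now yields
\[
\Var_h(t_n)=\Var_h(\tau_1+\Gamma)+\av{\Var_{h_1}(t_{n-1})}_h\le v(h)+\av{\Var_{h_1}(t_{n-1})}_h.
\]
Induction proves the first inequality in Eq.~(\ref{finite}). The second is the law of total variance for $\tau_j$.

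(b) We first show that the initial state has a bounded effect. Let $t_n^\circ$ be the spike times from the state $0$ with the same noise. If $h\le JK$, then $U_0\ge U_h\ge U_0-J\eta$, so Lemma~\ref{lem2} gives $t_n^\circ\le t_n\le t^\circ_{n+J}$. By Lemma~\ref{lem1}, $0\le G_n(h)-G_n(0)\le CJ$ for all $n$. Since $\av{G_n(h_0)}=n\av\tau$, it follows that
\begin{equation}\label{bounded}
|G_n(h_j)-n\av\tau|\le CJ_j\qquad\text{for all }n,j.
\end{equation}
Part (a) and the identity $\av{v(h_0)}=(1-R^2)\Var\tau$ then give
\begin{equation}\label{stat}
\Var(t_n)=\av{\Var_{h_0}(t_n)}+\Var G_n(h_0)\le n(1-R^2)\Var\tau+C.
\end{equation}
Moreover, uniformly in $r$,
\[
\Var(t_{n+r})-\Var(t_n)-\Var(t_r)=2\Cov(t_n,G_r(h_n))=O(\sqrt n).
\]
If a nonnegative sequence satisfies $s_{n+r}\le s_n+s_r+C\sqrt{n+r}$, then $s_n/n$ converges \cite{hammersley1962}. Hence $\Var(t_n)/n$ has a limit $\sigma^2\le(1-R^2)\Var\tau$.

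Next we pass from spike times to counts. The variable $t_n-G_n(h_0)$ is the sum of the martingale differences $\tau_j+G_{n-j}(h_j)-G_{n-j+1}(h_{j-1})$, $1\le j\le n$. These are uniformly bounded in every $L^p$, by Eq.~(\ref{bounded}). Burkholder's inequality gives $\|t_n-n\av\tau\|_p\le C_p\sqrt n$. Put $n=\lfloor T/\av\tau\rfloor$. By stationarity and a union bound,
\[
|t_j-t_i-(j-i)\av\tau|\le n^{0.1}|j-i|^{1/2}\qquad\text{for all }0\le i,j\le2n,
\]
except on an event whose probability decays faster than any power of $n$. When these bounds hold and $n$ is large, $N_T<2n$, $T-t_{N_T}=O(n^{0.1})$ and $N_T-n=O(n^{0.6})$. Taking $i=n$ and $j=N_T$, we find
\[
\av\tau(N_T-n)=T-t_n+O(n^{0.4}).
\]
The exceptional event is negligible in $L^2$, because $N_T$ and $t_n$ have polynomially bounded moments. Therefore $\FF=\sigma^2/\av\tau^2$. This proves Eq.~(\ref{cox}) and the first inequality in Eq.~(\ref{main}).

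Finally, $h_0\ge K$ and $h_0(t)\to0$. So there are $0<s<s'$ with $h_0(s+t)>h_0(s'+t)$ for all small $t$. The free potentials for the states $h_0(s+\cdot)+K$ and $h_0(s'+\cdot)+K$ are then strictly ordered for all $t>0$, and so are the two values of $m$. Given $h_0$, the events $\tau_1\le s$ and $\tau_1\ge s'$ both have positive probability. Thus $m(h_1)$ is not constant, and $R^2>0$.
\end{proof}

The proof of part (a) needs only the update rule, finite moments, and spike times that are monotone in the noise and in $h$. It therefore applies, for every value of $K(0)$, to two other models:
\begin{itemize}
\item An integrate-and-fire neuron with any Lipschitz drift and a reflecting barrier at the reset potential, as in Ref.~\cite{fusi1999}.
\item An escape-rate neuron whose hazard is positive, continuous, nondecreasing in the time since the last spike, and nonincreasing in the adaptation current. Here the noise is the sequence of independent exponential levels that the integrated hazard must reach.
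\end{itemize}
In both cases monotonicity follows by induction. Suppose one neuron has fired its first $n$ spikes no later than another, and has not fired again by the other's $n$th spike. From then on its adaptation current is no larger, and its potential (or its time since the last spike) is no smaller. With noise at least as favorable, it also fires spike $n+1$ no later.

\subsection{Loss of regularization}

For $\kappa>1$ the afterpotential initially grows, and the ordering argument breaks down. The conclusion itself can then fail. Consider the kernels
\begin{equation}\label{step}
K(t)=\begin{cases}\kappa,&0\le t<a,\\ \kappa-\delta,&a\le t<b,\\ 0,&t\ge b.\end{cases}
\end{equation}

\begin{theorem}\label{thm2}
For every $\kappa>1$ there are $\mu$, $0<a<b$ and $c,C>0$ with the following property. For every sufficiently small $D$, there is $\delta\in(0,\kappa)$ such that the stationary train with kernel~(\ref{step}) satisfies
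\[
C^{-1}\le\av\tau\le C,\qquad \CV\le C,\qquad \FF\ge e^{c/D}.
\]
\end{theorem}

The neuron will fire in doublets for long stretches, and in a slower pattern for other long stretches. The parameter $\delta$ is used to balance the two. We describe the renewal structure first, then the noiseless dynamics, and then the effect of noise.

\subsubsection{Renewal cycles}

An ISI of length at least $b$ leaves the neuron in the state $h=K$. Such intervals cut the train into independent, identically distributed cycles. Starting from $h=K$, let $\nu$ be the first index with $\tau_\nu\ge b$, and let $L=t_\nu$. Each ISI ends the cycle with conditional probability at least $\Pr(\tau^\circ\ge b)>0$. So for fixed $D$, $\nu$ has a geometric tail, uniformly in $\delta$, and $L$ has all moments. The renewal-reward formulas for the mean and the asymptotic variance \cite{smith1955} give Eq.~(\ref{cox}) and
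\begin{equation}\label{reward}
\av\tau=\frac{\av L}{\av\nu},\qquad
\av{\tau^2}=\frac{\av{\sum_{j\le\nu}\tau_j^2}}{\av\nu},\qquad
\FF=\frac{\av{(L-\av\tau\nu)^2}}{\av\tau^2\av\nu}.
\end{equation}
Averages involving $L$ or $\nu$ are taken over one cycle.

\subsubsection{The noiseless map}

Fix $P\in(1,\kappa)$ and put
\[
\mu=\kappa+P,\qquad Q=\kappa-P,\qquad x_0=e^w=\frac{P}{P-1},\qquad A=e^a=2(1+x_0),\qquad B=e^b.
\]
The number $B$ will be large. We take $0\le\delta\le Q/2$ and write $\kappa'=\kappa-\delta$, so that $\kappa'\ge P+Q/2$. Call a spike \emph{active} while its age is less than $b$. With two or more active spikes, the net input $\mu-\sum_iK(t-t_i)$ is at most $\mu-2\kappa'=2\delta-Q\le0$. With at most one, it is at least $P>1$.

Call a state \emph{simple} if it equals $K+K(\tau+\cdot)$, where $\tau$ is the last ISI. The state $K$ is simple, with any $\tau\ge b$. Let $f(\tau)$ be the next ISI from a simple state when $D=0$. The potential stays nonpositive until the older spike becomes inactive, so $\tau+f(\tau)>b$. With $x=e^\tau$ and $y=e^{f(\tau)}$, the threshold condition for Eq.~(\ref{free}) becomes
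\begin{equation}\label{map}
(P-1)y+\delta(y-A)_++\kappa'(y-B)_+=P+\delta(A/x-1)_++\kappa'(B/x-1)_+,
\end{equation}
where $z_+=\max(z,0)$. Hence $f$ is continuous in $(\delta,\tau)$, strictly decreasing on $[0,b]$, and equal to $w$ for $\tau\ge b$. For $x\le B$ and $y\ge A$, Eq.~(\ref{map}) reads
\begin{equation}\label{map2}
(P-1+\delta)xy+\kappa'x(y-B)_+=H(x),\qquad H(x)=\kappa'B+(\delta A-Q)x+\delta\max(x,A).
\end{equation}
When $f(w)>b$, the ISIs $w,f(w)$ form a periodic doublet. We denote its mean ISI by $\ell=[w+f(w)]/2$.

\begin{lemma}\label{lem3}
If $B$ is large enough, there is $\delta_{\rm c}\in(0,Q/2)$ such that:

(i) $f(w)>b$ for $\delta<\delta_{\rm c}$, and $f(w)=b$ for $\delta=\delta_{\rm c}$.

(ii) For $\delta=0$, there is $\lambda>1$ with $f'\le-\lambda$ on $[f^{-1}(b),b]$.

(iii) For $\delta=\delta_{\rm c}$, the right derivative of $f\circ f$ at its fixed point $w$ exceeds $1$.

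(iv) For $\delta<\delta_{\rm c}$, if $w\le\tau\le\ell$ and $f(\tau)\le b$, then $\tau+f(\tau)>2\ell$.
\end{lemma}

\begin{proof}
Set
\[
\delta_{\rm c}=\frac{Q(B-x_0)}{(1+x_0)(B-A)}.
\]
Since $x_0>1$, we have $2Q/A<\delta_{\rm c}<Q/2$ for large $B$. Also $y_0=e^{f(w)}\ge B/x_0\ge A$. For $\delta\le\delta_{\rm c}$, Eq.~(\ref{map2}) at $x=x_0$ gives
\begin{equation}\label{y0}
x_0(\mu-1)(y_0-B)=(1+x_0)(B-A)(\delta_{\rm c}-\delta),
\end{equation}
which proves (i).

In case (ii), $(P-1)y=\kappa B/x-Q$ with $x\ge1$. Hence $-f'=\kappa B/(\kappa B-Qx)\ge\kappa B/(\kappa B-Q)$.

In case (iii), take $x$ slightly above $x_0$. Its image $y$ and its second image $x'$ satisfy
\[
(P-1+\delta)y=\delta A-Q+\frac{\kappa'B+\delta A}{x},\qquad (P-1)x'=P+\kappa'\Big(\frac By-1\Big).
\]
Differentiating at $x=x_0$, where $y=B$ and $x'=x_0$, we obtain
\[
\frac{dx'}{dx}=\frac{\kappa'}{P}\Big[1-\frac{\delta A-Q}{(P-1+\delta)B}\Big].
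\]
This exceeds $1$ for large $B$.

In case (iv), Eq.~(\ref{y0}) gives $x\le e^\ell=O(\sqrt B)$, uniformly in $\delta$. So $x\le B$ and $y\ge B/x\ge A$ for large $B$, and Eq.~(\ref{map2}) yields
\[
(P-1+\delta)(xy-x_0y_0)=H(x)-H(x_0)+\kappa'x_0(y_0-B).
\]
If $\delta\ge Q/A$, then $H$ is nondecreasing and the right-hand side is positive. If $\delta<Q/A$, then $H(x)-H(x_0)\ge-Qx=-O(\sqrt B)$. In that case $\delta_{\rm c}-\delta>Q/A$, so by Eq.~(\ref{y0}) the last term is at least a positive constant times $B$. The right-hand side is again positive for large $B$.
\end{proof}

We fix such a $B$. From here on, no constant depends on $D$.

\subsubsection{Weak noise}

Generate the $j$th ISI with its own independent copy $X_j$ of the process $X$, started at the beginning of that interval. This does not change the law of the train. Let $b_1=1+\max f$, the maximum being over $\tau$ and $\delta$. For a small tolerance $\epsilon$, call the $j$th interval \emph{quiet} if $|X_j|\le\epsilon(P-1)/2$ on $[0,b_1]$. For $0<u<1/2$, call it \emph{pushed} if the same bound holds for $X_j(t)-u(1-e^{-t})$. For small $D$,
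\begin{equation}\label{prob}
\Pr(\text{not quiet})\le e^{-c(\epsilon)/D},\qquad
\Pr(\text{pushed})\ge\tfrac12e^{-u^2b_1/(4D)},
\end{equation}
with $c(\epsilon)>0$. The first bound is the Gaussian tail of a supremum. The second follows from the Cameron--Martin formula and Jensen's inequality, since the set of quiet paths is symmetric.

Let $f^u$ be the noiseless map with $\mu$ replaced by $\mu+u$. It is continuous in $(u,\delta,\tau)$, and $f^u<f$. For small $\epsilon$, we have two facts.
\begin{itemize}
\item From any state, a quiet or pushed interval ends in a simple state. Indeed, the potential stays below threshold while two spikes are active.
\item From a simple state, a quiet interval is within $\epsilon$ of $f(\tau)$, and a pushed interval is within $\epsilon$ of $f^u(\tau)$. Indeed, once the older spike is inactive, the noiseless potential rises with speed at least $(P-1)/2$ whenever it is below $(1+P)/2$.
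\end{itemize}

\begin{lemma}\label{lem4}
There is $\delta_1\in(0,\delta_{\rm c})$ such that, for every small $D$, some $\delta\in(0,\delta_1)$ gives $\av\nu=3$.
\end{lemma}

\begin{proof}
For fixed $D$, each $\Pr(\nu>n)$ is continuous in $\delta$, by Girsanov's theorem on $[0,nb]$. The uniform geometric tail makes $\av\nu$ continuous as well. So it is enough to show, for small $D$, that $\av\nu<3$ at $\delta=0$ and $\av\nu>3$ at a suitable $\delta_1$.

\emph{The end point $\delta=0$.} By Lemma~\ref{lem3}(i), two quiet intervals with a small tolerance at the start of a cycle give $\nu=2$. Hence $\Pr(\nu>2)\le2e^{-c_0/D}$ for some $c_0>0$. Fix $u$ with $u^2b_1/4\le c_0/2$. Let $\tau_*\in(f^{-1}(b),b)$ be the fixed point of $f$. Since $f^u(\tau_*)<\tau_*$, there is $\omega>0$ such that $f^u(\tau)\le\tau_*-2\omega$ whenever $|\tau-\tau_*|\le\omega$. Now take a new, sufficiently small tolerance $\epsilon<\min\{\omega,(\lambda-1)\omega\}$.

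From any state, the following sequence ends the cycle, unless it has ended sooner. One quiet interval makes the state simple. If its length is within $\omega$ of $\tau_*$, one pushed interval moves the ISI to a distance at least $\omega$ from $\tau_*$. All later intervals are quiet. By Lemma~\ref{lem3}(ii), each increases this distance by at least $(\lambda-1)\omega-\epsilon$, until an ISI exceeds $b$ or falls below $f^{-1}(b)$. In the latter case the next ISI is at least $b-\epsilon$, the one after it is close to $w$, and the third exceeds $b$.

This sequence has length at most a constant $M$, and probability at least $\frac14e^{-c_0/(2D)}$ for small $D$. From any state, the mean number of ISIs left in the cycle is therefore at most $4Me^{c_0/(2D)}$. Thus $\av\nu\le2+8Me^{-c_0/(2D)}<3$.

\emph{The end point $\delta_1$.} In this part, $f$ denotes the map at $\delta_{\rm c}$. By Lemma~\ref{lem3}(iii), there is $z>w$ with $z<f(z)<b$ and $f(f(\tau))>\tau$ on $(w,z]$. Choose $\epsilon_1$ so small that
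\[
I=[z,f(z)+2\epsilon_1]\subset(0,b),\qquad f(f(z)+2\epsilon_1)>z+2\epsilon_1.
\]
For $\delta$ near $\delta_{\rm c}$, the noiseless map differs from $f$ by at most $\epsilon_1$. From a simple state with last ISI in $I$, quiet intervals with tolerance $\epsilon_1$ then keep the ISI in $I$. The mean number of ISIs left in the cycle is thus at least $e^{c_1/D}$, where $c_1=c(\epsilon_1)$.

Fix $u$ so small that $u^2b_1/4\le c_1/2$ and $f(f^u(w))\in(w,z]$. Consider the sequence $w$, $f^u(w)$, continued by iterating $f$. Its odd terms increase until one exceeds $z$. That term is at most $f(f(z))\le f(z)$, so it lies in the interior of $I$. All earlier terms are less than $b$. By continuity, these finitely many strict conditions persist for some $\delta_1<\delta_{\rm c}$ and some small tolerance, when the second interval is pushed and the others are quiet. The cycle therefore reaches $I$ with probability at least $\frac14e^{-c_1/(2D)}$. Hence $\av\nu\ge\frac14e^{c_1/(2D)}>3$.
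\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Choose $\delta$ by Lemma~\ref{lem4}, so that $\av\nu=3$. We show that almost every cycle is a doublet, although the mean ISI exceeds that of a doublet by a fixed amount.

By Lemma~\ref{lem3}(iv) and compactness, there is $\Delta>0$ such that, for all $\delta\in[0,\delta_1]$,
\begin{equation}\label{gap}
w-\Delta\le\tau\le\ell+\Delta\quad\text{and}\quad f(\tau)\le b+\Delta
\qquad\Longrightarrow\qquad \tau+f(\tau)\ge2\ell+3\Delta.
\end{equation}
Let $E$ be the event that the first two intervals of the cycle are quiet. Take the tolerance $\epsilon\le\Delta$ so small that, for all these $\delta$, $E$ implies $\nu=2$ and $|L-2\ell|\le\Delta/10$. Let $\beta$ count the intervals of the cycle that are not quiet. With $c_2=c(\epsilon)$, Eq.~(\ref{prob}) and Wald's identity give
\[
\Pr(E^c)\le2e^{-c_2/D},\qquad\av\beta\le3e^{-c_2/D}.
\]

Call an index $j\le\nu-2$ \emph{good} if the intervals $j-1$ (when $j>1$), $j$ and $j+1$ are quiet. At most $3\beta+2$ indices in the cycle are not good. For a good index, $\tau_j\ge w-\epsilon$ and $f(\tau_j)-\epsilon\le\tau_{j+1}<b$. By Eq.~(\ref{gap}), either $\tau_j\ge\ell+\Delta$ or $\tau_j+\tau_{j+1}\ge2(\ell+\Delta)$. Scan the cycle from left to right, taking one or two intervals accordingly at a good index and skipping any other index. This gives
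\[
L\ge(\ell+\Delta)(\nu-3\beta-2).
\]
We use this bound on $E^c$, where $\av{\nu\mathbf 1_{E^c}}=3-2\Pr(E)\ge1$. As $D\to0$,
\[
3\av\tau=\av L\ge(2\ell-\Delta/10)+(\ell+\Delta)-o(1).
\]
Hence $\av\tau\ge\ell+\Delta/4$ for small $D$.

The variable $Y=L-\av\tau\nu$ has mean zero, and $Y\le-2\Delta/5$ on $E$. Therefore $\av{Y\mathbf 1_{E^c}}\ge\Delta/3$ for small $D$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{large}
\av{Y^2}\ge\frac{\Delta^2}{9\Pr(E^c)}\ge\frac{\Delta^2}{18}\,e^{c_2/D}.
\end{equation}

It remains to bound $\av{\tau^2}$ uniformly in $D$. During the $j$th interval of a cycle at most $j$ spikes are active, and none is active after a time $b$. The noiseless potential is therefore at least $-\kappa j$ at time $b$, and at least $\mu-1>1$ from the time $s_j=b+\log(\mu+\kappa j)$ on. So $\tau_j\le s_j+S_j$, where $S_j$ is the waiting time after $s_j$ until $X_j\ge0$. The law of $S_j$ does not depend on $D$, its second moment is bounded uniformly in $j$, and it is independent of the event $\nu\ge j$. Only the last ISI of a cycle can exceed $b$, so
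\[
\Big\langle\sum_{j\le\nu}\tau_j^2\Big\rangle\le b^2\av\nu+2\av{s_\nu^2}+2\Big\langle\sum_{j\le\nu}S_j^2\Big\rangle\le C\av\nu.
\]
Thus $\av{\tau^2}\le C$, while $\av\tau\ge\ell>b/2$. Equations~(\ref{reward}) and (\ref{large}) complete the proof.
\end{proof}

A nonadapting LIF neuron with the same noise behaves in the opposite way. For an input $\mu_0>1$, its ISI converges in mean square to $\log[\mu_0/(\mu_0-1)]$ as $D\to0$, locally uniformly in $\mu_0$. Its mean ISI decreases with $\mu_0$, so matching a mean ISI in $[C^{-1},C]$ confines $\mu_0$ to a compact subset of $(1,\infty)$. Its Fano factor therefore tends to zero, whether we match the input or the firing rate.

\section{Discussion and concluding remarks}

For a given jump $\kappa$, Theorems~\ref{thm1} and \ref{thm2} show that $\FF\le\CV^2$ holds for all inputs, all noise intensities and all nonincreasing kernels with an exponential cutoff if and only if $\kappa\le1$. In physical units, the current added by one spike must not exceed $g_L(V_{\rm thr}-V_{\rm r})$, where $g_L$ is the leak conductance. The duration of the current is unrestricted, so slow currents can have any total strength. For the LIF parameters of Refs.~\cite{urdapilleta2011,urdapilleta2016}, $\tau_{\rm m}=10$~ms and $\tau_{\rm a}=100$~ms, the condition reads $\alpha\le10$. By comparison, the first-order count variance of Ref.~\cite{urdapilleta2011} already deviates from simulations of the perfect integrator at $\alpha=0.1$.

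Under the assumptions of Theorem~\ref{thm1}(b), we also have $\FF\le(1-\rho_k^2)\,\CV^2$ for every lag $k$. This inequality involves only measurable quantities. A stationary recording that violates it cannot be described by Eq.~(\ref{model}) with $\kappa\le1$, however many adaptation currents are fitted.

Giant Fano factors caused by switching between firing states are known for positive feedback \cite{kromer2014} and for bistable conductance-based neurons \cite{kullmann2022}. Theorem~\ref{thm2} uses the same general mechanism. Here it is produced by a linear membrane and a purely inhibitory, nonincreasing current, as soon as $\kappa$ exceeds $1$. An expansion around a single limit cycle cannot detect it, because switching is exponentially rare.

Two questions remain open. First, our counterexamples are tuned two-step kernels, so Theorem~\ref{thm2} does not say that every kernel with $\kappa>1$ fails. For a single exponential, the weak-noise theory and the simulations of Ref.~\cite{schwalger2013} indicate regularization at $\kappa=10$, and we have not proved this. Second, Theorem~\ref{thm1} compares a train with its shuffled version. We have not proved that, for $\kappa\le1$, the count variance also lies below that of a nonadapting neuron firing at the same rate.

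\end{document}
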